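# SHARP FINITE-LADDER ROUND-TRIP RATES FOR STEIN-TRANSPORTED PARALLEL TEMPERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transport maps allow parallel tempering to use a short ladder. When the maps leave a squared Stein residual of size $r$, the existing guarantee gives a round-trip rate of order $(1+\sqrt r)^{-1}$ with $O(1+\sqrt r)$ replicas. That guarantee concerns a model in which exchange outcomes are independent. We determine the rate of the sampler itself. For mixture paths with bounded drift of the mode weights, and local kernels that mix only within modes with gap $\gamma$, we prove that a ladder with $K\gtrsim1+\sqrt r$ edges has round-trip rate

$$\tau\gtrsim\Big(1+\sqrt r+\frac{r}{\gamma K}\Big)^{-1}.$$

The bound allows a constant rejection probability on every edge. It has no further dependence on the dimension, the number of modes, or their separation, and a Gaussian family attains it. Thus the ladder size needed for the idealized rate is of order $\sqrt r/\gamma$. We also bound the error of the classical round-trip formula, from both sides and on every ladder, by the autocovariances of the acceptance probabilities.

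## 1 INTRODUCTION

Parallel tempering (PT) reaches separated modes by passing states along a ladder between an easy reference and the target. Its communication is usually measured by the round-trip rate $\tau$. Applying a transport map before each exchange can raise this rate considerably (Zhang et al., 2026). Complexity-Adaptive Transport PT (CAT-PT; Anonymous, 2027) fits such maps by Stein regression. Its main guarantee, Theorem 2 of that paper, gives $\tau=\Omega((1+\sqrt r)^{-1})$ on a ladder with $O(1+\sqrt r)$ edges, where $r$ measures the variation that the maps fail to explain.

The guarantee assumes efficient local exploration (ELE): each exchange attempted by a replica succeeds independently of that replica's history. Two features of multimodal sampling conflict with this model. A local chain needs many steps to relax within a mode, and it may never forget which mode it occupies. Both kinds of memory affect later exchanges. A limit of infinitely fine ladders cannot measure their effect on the guarantee, because the purpose of transport is to keep the ladder short as the dimension grows. We therefore ask: *what round-trip rate does a Stein residual guarantee on a given finite ladder when local chains mix only within modes?*

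The difficulty is that the position of a replica is no longer a Markov chain. We study the conditional probability, given the whole ensemble, that a replica last visited the reference. Its total loss of squared norm under the updates is at most $4\tau$. Testing it against suitable densities gives a lower bound on this loss. Changing mode weights cause an additional error that local moves cannot remove. We control that error by following the exchange partners away from the replica, to levels where their contributions are orthogonal.

Our contributions are:

- We replace the ELE round-trip identity by a two-sided inequality for the actual sampler. It holds on every ladder and reduces to the identity when acceptance has no memory (Theorem 1).
- We prove the rate $(1+\sqrt r+r/(\gamma K))^{-1}$ for multimodal paths without ELE (Theorem 2). We also obtain a guarantee for the maps selected by CAT-PT (Corollary 1).
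- We show that the joint dependence on $r$, $\gamma$ and $K$ is optimal. In particular, the ladder prescribed for CAT-PT can lose a factor of order $\gamma$ (Theorem 3).

## 2 RELATED WORK

**Round trips.** Syed et al. (2022) derive the round-trip rate of deterministic even–odd (DEO) exchange under ELE. Surjanovic et al. (2024) prove uniform ergodicity under a strong form of ELE. Zhang et al. (2026) and Anonymous (2027) analyze transported exchanges in the same model. There is numerical evidence about its failure: Bittner et al. (2008) relate slow round trips to local autocorrelation, and Syed et al. (2022) observe that additional replicas bring the rate closer to the ELE prediction. Our bounds quantify both effects.

**Mixing within modes.** Decomposition methods bound the spectral gap of reversible tempering chains (Madras & Randall, 2002; Woodard et al., 2009; Ge et al., 2018; Son, 2026). Rudzis (2026) obtains such bounds from the partition function. Sequential Monte Carlo has been analyzed under local mixing and controlled growth of mode weights (Schweizer, 2012; Paulin et al., 2019), and also for overlapping components (Lee & Santana-Gijzen, 2024). We take the form of our assumptions from this literature, which does not treat DEO round trips.

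**Potential theory.** Labeling a replica by its last endpoint is a standard diagnostic (Katzgraber et al., 2006). The conditional mean of the label is the backward committor of transition path theory (Metzner et al., 2009). Our use of test functions follows the idea of variational principles for non-reversible capacities (Gaudillière & Landim, 2014; Landim, 2019), and the dual norm in Appendix B is of the type used by Kipnis & Varadhan (1986). Our contribution is the construction of test functions for the interacting DEO ensemble.

## 3 PROBLEM FORMULATION

Let $\{\pi_t\}_{t\in[0,1]}$ be an annealing path and $0=t_0<\dots<t_K=1$ a ladder. Edge $k$ joins levels $k$ and $k+1$ and carries a frozen invertible map $T_k$. All state and label spaces are standard Borel.

### 3.1 PARALLEL TEMPERING WITH FROZEN TRANSPORTS

Sweep $n$ first updates every level independently with its local kernel. Each edge $k\equiv n\pmod 2$ then proposes $(x,y)\mapsto(T_k^{-1}y,T_kx)$, with a Metropolis correction. Replica identities move with accepted states. If $R_B$ counts the journeys $0\to K\to0$ completed by all replicas in $B$ sweeps, then $\tau=\lim_{B\to\infty}\mathbb ER_B/B$.

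We use co-moving coordinates, as in Anonymous (2027). Pull the state at level $j$ back through $T_{j-1}\circ\dots\circ T_0$, and write $q_j$ and $P_j$ for its law and local kernel in these coordinates. Exchanges become ordinary swaps. Their acceptance probabilities $\alpha_k$ satisfy

$$\alpha_k\cdot(q_k\otimes q_{k+1})=(q_k\otimes q_{k+1})\wedge(q_{k+1}\otimes q_k).\tag{1}$$

Put $\Pi=\bigotimes_jq_j$, $P=\bigotimes_jP_j$ and $a_k=\mathbb E_\Pi\alpha_k$. Unmarked norms and inner products are those of $L^2(\Pi)$. The local Dirichlet form is $\mathcal D_j(F)=\langle F,(I-P_j)F\rangle$, with $P_j$ acting on coordinate $j$.

### 3.2 THE STEIN RESIDUAL AND THE CAT-PT GUARANTEE

Suppose $T_k$ is the flow of a velocity $\mathbf v_t$ over $[t_k,t_{k+1}]$. The Stein residual and its size on edge $k$ are

$$\rho_t=\partial_t\log\pi_t+\nabla\!\cdot\mathbf v_t+\mathbf v_t^\top\nabla\log\pi_t,\qquad \Delta_k=\int_{t_k}^{t_{k+1}}\|\rho_t\|_{L^2(\pi_t)}\,dt.$$

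Whenever a residual appears, we impose the path regularity used by Anonymous (2027): densities are positive and $C^1$, the flow consists of $C^1$ diffeomorphisms, and the co-moving square-root density is absolutely continuous in $L^2$.

Theorem 1 of that paper states that $1-a_k\le\Delta_k$. Its Theorem 2 fixes an acceptance target $a_\star$ and a validation margin $\omega<(1-a_\star)/2$. It assumes that some velocity class has minimal squared residual $O(r_d)$ uniformly in $t$, and that fitting adds $O((1+\sqrt{r_d})/K)$ to each $\Delta_k$. The ladder is uniform with $K_d=\lceil C(1+\sqrt{r_d})\rceil$ edges and $C$ large. On the event $\mathsf V(\omega)$ that all validation estimates are accurate to within $\omega$, the selected maps then have $a_k\ge a_\star$. ELE enters only in the last step, through the identity

$$\frac1{2\tau}=1+\mathcal I,\qquad\text{where }\ \mathcal I:=\sum_{k=0}^{K-1}\frac{1-a_k}{a_k}.\tag{2}$$

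## 4 THEORETICAL ANALYSIS

We first bound the error in (2). We then treat multimodal paths, where acceptance may have permanent memory. Finally, we show that the resulting rate cannot be improved. The following assumption is in force throughout.

**Assumption 1 (Local kernels).** *Each $P_j$ is $q_j$-reversible and positive semidefinite, and the ensemble starts from $\Pi$.*

Any reversible kernel becomes positive semidefinite when it is made lazy or applied twice.

### 4.1 ACCEPTANCE MEMORY CONTROLS THE ERROR OF ELE

Define

$$\Gamma:=2\sum_{k=0}^{K-1}\frac1{a_k^2}\sum_{n\ge1}\operatorname{Cov}_\Pi(\alpha_k,P^n\alpha_k)\in[0,\infty].$$

The term for edge $k$ involves only two independent local chains, run without exchanges.

**Theorem 1 (Round trips on an arbitrary ladder).** *If every $a_k>0$ and $\Gamma<\infty$, then, with $0/0=0$,*

$$\frac{\mathcal I^2}{\mathcal I+\Gamma}\ \le\ \frac1{2\tau}-1\ \le\ \mathcal I+\Gamma.\tag{3}$$

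*In particular, the two sides of (2) differ by at most $\Gamma$. For flow maps, moreover, $\|1-\alpha_k\|\le\Delta_k$.*

The last statement strengthens $1-a_k\le\Delta_k$ from $L^1$ to $L^2$ with the same constant. To see its use, suppose that for some $\gamma\in(0,1]$,

$$\operatorname{Cov}_\Pi(\alpha_k,P^n\alpha_k)\le(1-\gamma)^n\operatorname{Var}_\Pi(\alpha_k)\qquad\text{for all }k\text{ and }n\ge1.\tag{4}$$

This holds, for example, when every $P_j$ has spectral gap at least $\gamma$. Then

$$\Gamma\le2\Big(\frac1\gamma-1\Big)\min\Big\{\mathcal I,\ \sum_k\frac{\Delta_k^2}{a_k^2}\Big\}.\tag{5}$$

The residual enters the memory term quadratically, so this term shrinks as the ladder is refined.

### 4.2 STRUCTURED PERFORMANCE ON MULTIMODAL PATHS

If the mean acceptance depends on the mode and the local chains never change mode, then $\Gamma=\infty$. Our main result covers this situation.

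**Assumption 2 (Mixing within modes).** *There are $\gamma\in(0,1]$ and $b\ge0$ such that each edge $k$ admits representations $q_k=\int\mu_z\,w(dz)$ and $q_{k+1}=\int\mu'_z\,w'(dz)$ with the following properties.*

1. *For every bounded $F$,*
$$\gamma\int\operatorname{Var}_{\mu_z}(F)\,w(dz)\le\mathcal D_k(F),\qquad\gamma\int\operatorname{Var}_{\mu'_z}(F)\,w'(dz)\le\mathcal D_{k+1}(F).$$
2. *The weights satisfy $e^{-b/K}w\le w'\le e^{b/K}w$.*

Components may overlap, and the label space may depend on the edge, so modes may split along the path. Moves between modes are allowed but not required.

For a partition, the first condition holds when the kernel restricted to each cell has gap $\gamma$. For Metropolis kernels with a symmetric proposal, it holds when the corresponding kernel for each component has gap $\gamma$, because $\min\{p(x),p(y)\}$ is superadditive in the density $p$. An independent block that is transported exactly and updated separately can be included in the label. Its mixing rate then does not enter $\gamma$.

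Write $\mathsf H(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, and set

$$\epsilon=\sup_{k,z}\|\mu_z-\mu'_z\|_{\rm TV},\qquad\eta=\sup_{k,z}\mathsf H(\mu_z,\mu'_z).$$

These quantities satisfy $\epsilon\le\eta\le\sqrt{2\epsilon}$.

**Theorem 2 (Structured performance without ELE).** *There is an absolute constant $C_*\ge1$ such that, under Assumption 2, if $\epsilon\le1/2$ and $K\ge C_*(1+b)^4$, then*

$$\frac1\tau\le C_*e^{2b}\Big(1+b+K\epsilon+\frac{K\eta^2}{\gamma}\Big).\tag{6}$$

*In particular, suppose the representations come from a mixture path $\pi_t=\int\pi_t^z\,w_t(dz)$ and the maps are flows. Suppose the Stein residual of each component path $\pi_t^z$ has size $\Delta_k^z\le\sqrt r/K$ on every edge. Then, whenever $K\ge\max\{\sqrt r,\,C_*(1+b)^4\}$,*

$$\tau\ \ge\ \frac{e^{-2b}}{C_*}\Big(1+b+\sqrt r+\frac r{\gamma K}\Big)^{-1}.\tag{7}$$

For example, take $\pi_t=\sum_zw_t(z)\,\mathcal N(e^t(\mathbf m_z+t\mathbf u_z),e^{2t}\mathbf I_d)$ with $|\partial_t\log w_t(z)|\le b$, on a uniform ladder. The dilation $\mathbf v(\mathbf x)=\mathbf x$ gives $r=\max_z\|\mathbf u_z\|_2^2$, whatever the dimension and the centers $\mathbf m_z$.

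Theorem 2 asks for a residual bound in each mode. If the modes are cells of mass at least $w_{\min}$ that the maps preserve, the overall bound $\Delta_k\le\sqrt r/K$ suffices, with $r$ replaced by $4r/w_{\min}$ (Appendix C.4).

CAT-PT may stop at a simple class whose acceptance is certified but whose residual is unknown. Our bounds apply to that choice as well.

**Corollary 1 (The selected CAT-PT sampler).** *Assume the hypotheses of Theorem 2 of Anonymous (2027) other than ELE, and work on $\mathsf V(\omega)$.*

1. *If the selected maps satisfy (4), then*
$$\tau\ge\Big(2+2\Big(\frac2\gamma-1\Big)K_d\frac{1-a_\star}{a_\star}\Big)^{-1}.$$
2. *Suppose instead that all candidate maps preserve the cells $E_z$ of a finite partition, that $\pi_t(E_z)\ge w_{\min}$ and $|\partial_t\log\pi_t(E_z)|\le b$, and that the local kernels restricted to each cell have gap at least $\gamma$. If $a_\star\ge1-w_{\min}/2$ and $K_d\ge C_*(1+b)^4$, then*
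$$\tau\ge\frac{\gamma e^{-2b}}{3C_*K_d}.$$

At $\gamma=1$, part 1 is exactly the earlier bound, including its constant. For fixed $\gamma$ and $b$, part 2 gives the earlier order $(1+\sqrt{r_d})^{-1}$ even when local moves never cross between modes.

### 4.3 OPTIMALITY OF THE LADDER SIZE

Consider the location family $\pi_t=\mathcal N(t\mathbf u,\mathbf I_{d-1})\otimes\mathcal N(t\sqrt r,1)$ with $r\ge1$. At a level with mean $\mathbf m$, use the local update

$$\mathbf x\mapsto\mathbf m+(1-\gamma)(\mathbf x-\mathbf m)+\sqrt{1-(1-\gamma)^2}\,\mathbf Z,\qquad\mathbf Z\sim\mathcal N(0,\mathbf I_d).$$

This kernel is reversible and positive semidefinite, with gap $\gamma$.

**Theorem 3 (Matching bound).** *In this family, every ladder with $K$ edges and every choice of maps that fix the last coordinate satisfy*

$$\tau\le e^{-r/32}+\frac{16\gamma K}{r}.\tag{8}$$

*If the ladder is uniform, the maps translate the first block exactly, $K\ge2\sqrt r$ and $\gamma\ge e^{-r/64}$, then, up to absolute constants,*

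$$\frac1\tau\asymp\sqrt r+\frac r{\gamma K}.\tag{9}$$

In this range, a ladder with $K\asymp\sqrt r$ has rate of order $\gamma/\sqrt r$. The ELE order $1/\sqrt r$ requires $K\gtrsim\sqrt r/\gamma$, however the temperatures are placed, and Theorem 2 shows that this size suffices for multimodal paths too. Between the two sizes, the number of local updates per round trip, $(K+1)/\tau$, stays of order $r/\gamma$. Additional replicas therefore give a linear parallel speedup throughout this range.

Appendix D.3 gives two further consequences. Some exponential dependence on $b$ is necessary. Also, the Stein-optimal map can raise every acceptance rate while lowering $\tau$ by an arbitrarily large factor.

## 5 CONCLUSION

We determined how the Stein residual, the within-mode gap and the number of replicas jointly control communication in transported PT. Residual scaling survives without ELE, with an additional term $r/(\gamma K)$ that cannot be removed. Our results concern stationary round trips with reversible, positive semidefinite kernels, and $\gamma$ may itself depend on the dimension. Corollary 1 retains the fitting and validation premises of CAT-PT. We do not claim that the exponents in $e^{2b}$ and $(1+b)^4$ are optimal.

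## REFERENCES

Anonymous. Complexity-adaptive Stein transport for parallel tempering. Under review at ICLR, 2027.

E. Bittner, A. Nußbaumer, and W. Janke. Make life simple: Unleash the full power of the parallel tempering algorithm. *Physical Review Letters*, 101:130603, 2008.

A. Gaudillière and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probability Theory and Related Fields*, 158:55–89, 2014.

R. Ge, H. Lee, and A. Risteski. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793, 2018.

H. G. Katzgraber, S. Trebst, D. A. Huse, and M. Troyer. Feedback-optimized parallel tempering Monte Carlo. *Journal of Statistical Mechanics*, P03018, 2006.

C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104:1–19, 1986.

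C. Landim. Metastable Markov chains. *Probability Surveys*, 16:143–227, 2019.

H. Lee and M. Santana-Gijzen. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553, 2024.

N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. *Annals of Applied Probability*, 12:581–606, 2002.

P. Metzner, C. Schütte, and E. Vanden-Eijnden. Transition path theory for Markov jump processes. *Multiscale Modeling & Simulation*, 7:1192–1219, 2009.

D. Paulin, A. Jasra, and A. Thiery. Error bounds for sequential Monte Carlo samplers for multimodal distributions. *Bernoulli*, 25:310–340, 2019.

P. Rudzis. Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551, 2026.

N. Schweizer. Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. arXiv:1205.6733, 2012.

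S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823, 2026.

N. Surjanovic, S. Syed, A. Bouchard-Côté, and T. Campbell. Uniform ergodicity of parallel tempering with efficient local exploration. arXiv:2405.11384, 2024.

S. Syed, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet. Non-reversible parallel tempering: A scalable highly parallel MCMC scheme. *Journal of the Royal Statistical Society B*, 84:321–350, 2022.

D. B. Woodard, S. C. Schmidler, and M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Annals of Applied Probability*, 19:617–640, 2009.

L. Zhang, P. Potaptchik, J. He, Y. Du, A. Doucet, F. Vargas, H.-D. Dau, and S. Syed. Accelerated parallel tempering via neural transports. In *International Conference on Learning Representations*, 2026.

## A TECHNICAL SETUP

This section introduces the objects used in all three proofs and establishes their basic properties.

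### A.1 Colored replicas

Extend the process to all integer times. Its law is invariant under shifts by two sweeps. In a given sweep, let $\mathbf X$ be the initial ensemble, $\mathbf Y$ the ensemble after the local updates, $\mathbf A=(A_k)$ the acceptance indicators of the active edges, and $\mathbf X'$ the final ensemble. The measure (1) is invariant under swapping and the active edges are disjoint, so $(\mathbf X',\mathbf A)$ has the same law as $(\mathbf Y,\mathbf A)$. Hence, for every set $E$ of active edges,

$$\mathbb E\Big[\prod_{k\in E}A_k\Bigm|\mathbf Y\Big]=\prod_{k\in E}\alpha_k(\mathbf Y),\qquad\mathbb E\Big[\prod_{k\in E}A_k\Bigm|\mathbf X'\Big]=\prod_{k\in E}\alpha_k(\mathbf X').\tag{10}$$

In sweep $n$, give level $j$ the sign $+$ if $j\equiv n\pmod2$, and the sign $-$ otherwise. The positions $(0,-)$ and $(K,+)$ attempt no exchange, and we call them idle. A replica has color $1$ if its most recent completed idle sweep was at level $0$. Otherwise it has color $0$.

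Let $c$ be the color at level $j$ at the start of a sweep in which that level has sign $\pm$. Define functions with values in $[0,1]$ by

$$g_j^\pm(\mathbf X)=\mathbb E[c\mid\mathbf X],\qquad f_j^\pm(\mathbf Y)=\mathbb E[c\mid\mathbf Y].$$

The color depends only on the past. The Markov property and reversibility therefore give $f_j^\pm=Pg_j^\pm$ and $\mathbb E[c\mid\mathbf Y,\mathbf A]=f_j^\pm(\mathbf Y)$.

Let $h_j^\pm$ be the conditional mean, given $(\mathbf Y,\mathbf A)$, of the color that will occupy position $(j,\pm)$ in the next sweep. Then $h_0^+=1$, $h_K^-=0$, and

$$\begin{aligned}h_{k+1}^+&=A_kf_k^+(\mathbf Y)+(1-A_k)f_{k+1}^-(\mathbf Y),\\ h_k^-&=A_kf_{k+1}^-(\mathbf Y)+(1-A_k)f_k^+(\mathbf Y).\end{aligned}\tag{11}$$

Since $\mathbf X'$ is a function of $(\mathbf Y,\mathbf A)$, we have $\mathbb E[h_j^\pm\mid\mathbf X']=g_j^\pm(\mathbf X')$. Thus $f_j^\pm$, $g_j^\pm$ and $h_j^\pm$ have a common mean $\bar f_j^\pm$, and $f_0^+=1$, $f_K^-=0$. Expectations involving edge $k$ always refer to a sweep in which it is active.

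### A.2 Total dissipation

Put $J=\bar f_K^+$. Define the losses of squared norm due to exchanges and to local updates by

$$S_j^\pm=\mathbb E\big(h_j^\pm-g_j^\pm(\mathbf X')\big)^2,\qquad D_j^\pm=\langle g_j^\pm,(I-P^2)g_j^\pm\rangle.$$

**Lemma 1 (Dissipation bound).** *We have $\tau=J/2$ and $\bar f_j^+-\bar f_j^-=J$ for every $j$. Moreover,*

$$\sum_{j,\pm}(S_j^\pm+D_j^\pm)\le2J(1-J),\tag{12}$$

*and, for all levels $i$ and $j$,*

$$\mathcal D_i(f_j^\pm)\le\mathcal D_i(g_j^\pm)\le D_j^\pm.\tag{13}$$

*Proof.* A replica that arrives at an endpoint is idle in the next sweep. In any time window, its number of completed round trips therefore differs by a bounded amount from its number of color changes from $1$ to $0$. Such a change occurs at level $K$ with probability $J$ in every second sweep. Hence $\tau=J/2$.

Adding the equations in (11) gives $\bar f_{k+1}^++\bar f_k^-=\bar f_k^++\bar f_{k+1}^-$. So $\bar f_j^+-\bar f_j^-$ is constant in $j$, and it equals $J$ at $j=K$. In particular, $\bar f_0^-=1-J$.

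By orthogonality, $S_j^\pm+D_j^\pm=\mathbb E(h_j^\pm)^2-\|f_j^\pm\|^2$. Since $A_k\in\{0,1\}$, equation (11) also gives $(h_{k+1}^+)^2+(h_k^-)^2=(f_k^+)^2+(f_{k+1}^-)^2$. All edge terms cancel in the sum, leaving

$$1-\|f_K^+\|^2-\|f_0^-\|^2\le1-J^2-(1-J)^2=2J(1-J).$$

Finally, the operators $P_i$ commute and have spectra in $[0,1]$. Thus $P^2(I-P_i)\preceq I-P_i\preceq I-P^2$, which proves (13). □

### A.3 Distances between neighboring levels

We use two facts from Appendix B of Anonymous (2027). First, by (1), $1-a_k$ is the total variation distance between $q_k\otimes q_{k+1}$ and its swap. Taking a marginal, and applying the triangle inequality, gives

$$\|q_k-q_{k+1}\|_{\rm TV}\le1-a_k\le2\|q_k-q_{k+1}\|_{\rm TV}.\tag{14}$$

Second, let $\Phi_t$ be the flow and $\tilde q_t=(\pi_t\circ\Phi_t)\,|\det\nabla\Phi_t|$ the co-moving density. Jacobi's formula gives $\partial_t\log\tilde q_t=\rho_t\circ\Phi_t$. Hence $\partial_t\sqrt{\tilde q_t}$ has $L^2(dx)$ norm $\frac12\|\rho_t\|_{L^2(\pi_t)}$, and integration yields

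$$\mathsf H(q_k,q_{k+1})\le\Delta_k/2.\tag{15}$$

## B PROOF OF THEOREM 1: ACCEPTANCE MEMORY

We derive one identity from accepted exchanges and another from rejected exchanges. A single Cauchy–Schwarz estimate then gives both sides of (3).

Set $\|u\|_*^2=\sum_{n\ge0}\|P^nu\|^2$. When this is finite, the spectral theorem gives

$$|\langle u,g_j^\pm\rangle|\le\|u\|_*\sqrt{D_j^\pm}.\tag{16}$$

*Proof of Theorem 1.* Put $\xi_k=A_k/a_k-1$ and $\zeta_k=\alpha_k/a_k-1$, with $\zeta_{-1}=\zeta_K=0$. Since $\Gamma<\infty$, each $\|\zeta_k\|_*$ is finite. For $\lambda\in\{-1,1\}$, define

$$Q_\lambda=\sum_{k=0}^{K-1}\mathbb E\Big[\xi_k\big(h_{k+1}^++\lambda f_k^+(\mathbf Y)-h_k^--\lambda f_{k+1}^-(\mathbf Y)\big)\Big].$$

For $\lambda=-1$, the inner parenthesis vanishes when $A_k=1$, by (11). We may therefore replace $\xi_k$ by its value $-1$ on $\{A_k=0\}$. For $\lambda=1$, the parenthesis vanishes when $A_k=0$, and we may replace $\xi_k$ by $(1-a_k)/a_k$. Lemma 1 then gives

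$$Q_{-1}=\sum_k(\bar f_k^+-\bar f_{k+1}^++\bar f_k^--\bar f_{k+1}^-)=2(1-J),\qquad Q_1=2J\mathcal I.\tag{17}$$

By (10), $\mathbb E[\xi_k\mid\mathbf Y]=\zeta_k(\mathbf Y)$ and $\mathbb E[\xi_k\mid\mathbf X']=\zeta_k(\mathbf X')$. Split each $h$ into $g(\mathbf X')$ and its orthogonal remainder, use $f=Pg$, and collect terms by level:

$$\begin{aligned}Q_\lambda={}&\sum_k\mathbb E\Big[(\xi_k-\zeta_k(\mathbf X'))\big\{(h_{k+1}^+-g_{k+1}^+(\mathbf X'))-(h_k^--g_k^-(\mathbf X'))\big\}\Big]\\&+\sum_{j=0}^K\langle\zeta_{j-1}+\lambda P\zeta_j,\,g_j^+\rangle-\sum_{j=0}^K\langle\zeta_j+\lambda P\zeta_{j-1},\,g_j^-\rangle.\end{aligned}$$

Positivity of $P$ implies $\|(I-P)u\|_*\le\|(I+P)u\|_*$. Two applications of the parallelogram law therefore give

$$\begin{aligned}\|u+\lambda Pv\|_*^2+\|v+\lambda Pu\|_*^2&=\tfrac12\|(I+\lambda P)(u+v)\|_*^2+\tfrac12\|(I-\lambda P)(u-v)\|_*^2\\&\le\|(I+P)u\|_*^2+\|(I+P)v\|_*^2.\end{aligned}$$

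We also have

$$\|(I+P)\zeta_k\|_*^2=\|\zeta_k\|^2+2\sum_{n\ge1}\langle\zeta_k,P^n\zeta_k\rangle,\qquad\mathbb E(\xi_k-\zeta_k(\mathbf X'))^2=\frac{1-a_k}{a_k}-\|\zeta_k\|^2.$$

The sum of these two quantities over all edges is $\mathcal I+\Gamma$, and each edge contributes twice. Cauchy–Schwarz, (16) and (12) now yield

$$Q_\lambda^2\le2(\mathcal I+\Gamma)\cdot2J(1-J).$$

With (17), the case $\lambda=-1$ shows that $J>0$ and $(1-J)/J\le\mathcal I+\Gamma$. The case $\lambda=1$ gives $\mathcal I^2\le(\mathcal I+\Gamma)(1-J)/J$. Since $J=2\tau$, this proves (3). The error bound follows from $\mathcal I^2/(\mathcal I+\Gamma)\ge\mathcal I-\Gamma$.

For the last claim, let $p$ and $p'$ be the densities of $q_k\otimes q_{k+1}$ and of its swap. Write $\mathsf H=\mathsf H(q_k,q_{k+1})$. The inequality $(1-x)_+\le2(1-\sqrt x)_+$ and symmetry under swapping give

$$\|1-\alpha_k\|^2\le4\int(\sqrt p-\sqrt{p'})_+^2=2\int(\sqrt p-\sqrt{p'})^2=4\{1-(1-\mathsf H^2/2)^2\}\le4\mathsf H^2.$$

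Now apply (15). □

## C PROOF OF THEOREM 2: MULTIMODAL PATHS

We first state two lemmas that move test functions across edges. We use them to prove the theorem, and prove the lemmas afterward. Throughout, $C$ denotes an absolute constant that may change between lines, and $\beta=b/K\le1$.

### C.1 Moving test functions across edges

Assumption 2 is symmetric in the two endpoints of an edge. In the next lemma, unprimed symbols refer to either endpoint and primed symbols to the other.

**Lemma 2 (Transfer within modes).** *To every bounded function $\theta$ one can assign a function $\mathcal T\theta$ and a signed measure $\sigma_\theta$ with the following properties.*

1. *$q'(\mathcal T\theta)=q(\theta)$, $\|\mathcal T\theta\|_\infty\le e^\beta\|\theta\|_\infty$ and $|\mathcal T1-1|\le2\beta$. If $\theta\ge0$, then $\mathcal T\theta\ge0$.*
2. *$|\sigma_\theta|\le C\|\theta\|_\infty\,(q\wedge q')$.*
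3. *For every bounded $F$,*
$$\begin{aligned}|\sigma_\theta(F)-q(F\theta)|&\le C\|\theta\|_\infty\,\eta\sqrt{\mathcal D(F)/\gamma},\\|\sigma_\theta(F)-q'(F\,\mathcal T\theta)|&\le C\|\theta\|_\infty\,\eta\sqrt{\mathcal D'(F)/\gamma}.\end{aligned}$$

Write $\mathcal T_k^\uparrow$ for the transfer from level $k$ to level $k+1$, and $\mathcal T_k^\downarrow$ for the opposite transfer. Define

$$\delta_k=\sqrt{(\epsilon+\beta)S_{k+1}^+}+\frac\eta{\sqrt\gamma}\Big(\sqrt{D_k^+}+\sqrt{D_{k+1}^+}\Big),\qquad W=b+K\epsilon+\frac{K\eta^2}\gamma.$$

Cauchy–Schwarz and (12) give

$$\delta:=\sum_{k=0}^{K-1}\delta_k\le C\sqrt{JW}.\tag{18}$$

**Lemma 3 (Crossing one or two edges).** *Let $E$ consist of edge $k$ and at most one other edge of the same parity. Let $V$ be the set of their endpoints, and let $j'$ be the other endpoint of the edge containing $j\in V$. For bounded functions $\theta_j$, each transferred from $j$ to $j'$,*

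$$\Big|\Big\langle\prod_{j\in V}\theta_j(x_j),\,g_{k+1}^+\Big\rangle-\Big\langle\prod_{j\in V}(\mathcal T\theta_j)(x_{j'}),\,f_k^+\Big\rangle\Big|\le C\delta_k\prod_{j\in V}\|\theta_j\|_\infty.$$

### C.2 Bounding the round-trip rate

*Proof of Theorem 2.* We follow a test density from the target down to the reference. Define

$$\phi_K=1,\qquad\phi_k=\mathcal T_k^\downarrow(P_{k+1}\phi_{k+1}),\qquad U_k=\langle\phi_k(x_k),f_k^+\rangle.$$

By Lemma 2, $q_k(\phi_k)=1$ and $0\le\phi_k\le e^b$. Hence $U_K=J$ and $U_0=1$.

The change in mode weights leaves a perturbation on the exchange partner. Denote this perturbation and its contribution by

$$\psi_{k,0}=\mathcal T_k^\uparrow1-1,\qquad\Psi_{k,0}=\langle\phi_k(x_k)\,\psi_{k,0}(x_{k+1}),\,f_k^+\rangle.$$

We have $U_{k+1}=\langle(P_{k+1}\phi_{k+1})(x_{k+1}),g_{k+1}^+\rangle$. Lemma 3, with $E=\{k\}$, $\theta_{k+1}=P_{k+1}\phi_{k+1}$ and $\theta_k=1$, gives $|U_{k+1}-U_k-\Psi_{k,0}|\le Ce^b\delta_k$. Summing over $k$,

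$$1-J\le Ce^b\delta+\Big|\sum_k\Psi_{k,0}\Big|.\tag{19}$$

The direct estimate $|\Psi_{k,0}|\le2\beta$ bounds the last term only by $2b$, so we need cancellation.

*Following the partner.* Fix an integer $N\ge1$ with $N\beta\le1$. Call $k$ interior if $N\le k<K-N$. For interior $k$ and $0\le i<N$, define

$$\psi_{k,i+1}=\mathcal T_{k+i+1}^\uparrow(P_{k+i+1}\psi_{k,i}).$$

For $i\le N$, the function $\psi_{k,i}$ has mean zero under $q_{k+i+1}$, and $\|\psi_{k,i}\|_\infty\le2\beta e^{i\beta}\le C\beta$. Put

$$\Psi_{k,i}=\langle\phi_{k-i}(x_{k-i})\,\psi_{k,i}(x_{k+i+1}),\,f_{k-i}^+\rangle.$$

Because $f=Pg$ and $P$ is a product kernel,

$$\Psi_{k,i}=\langle(P_{k-i}\phi_{k-i})(x_{k-i})\,(P_{k+i+1}\psi_{k,i})(x_{k+i+1}),\,g_{k-i}^+\rangle.$$

For $i<N$, apply Lemma 3 to the edges $k-i-1$ and $k+i+1$, which are distinct and have the same parity. Use the constant function $1$ at the remaining endpoints $k-i-1$ and $k+i+2$. Up to an error $C\beta e^b\delta_{k-i-1}$, the last display equals

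$$\big\langle\phi_{k-i-1}(x_{k-i-1})\,(\mathcal T_{k-i-1}^\uparrow1)(x_{k-i})\,(\mathcal T_{k+i+1}^\downarrow1)(x_{k+i+1})\,\psi_{k,i+1}(x_{k+i+2}),\ f_{k-i-1}^+\big\rangle.$$

Replacing the two middle factors by $1$ costs at most $C\beta^2$, since $\phi_{k-i-1}$ is a probability density and $0\le f\le1$. Therefore

$$|\Psi_{k,i}-\Psi_{k,i+1}|\le C\beta\,(e^b\delta_{k-i-1}+\beta).\tag{20}$$

*Averaging over partners.* The at most $2N$ non-interior indices contribute at most $4N\beta$ to $|\sum_k\Psi_{k,0}|$. For each interior $k$, replace $\Psi_{k,0}$ by $N^{-1}\sum_{i<N}\Psi_{k,i}$. By (20), the total error is at most $CN\beta e^b\delta+CNK\beta^2$.

Now group the averaged terms by $j=k-i$. For fixed $j$, their sum is

$$\frac1N\Big\langle\phi_j(x_j)\sum_i\psi_{j+i,i}(x_{j+2i+1}),\ f_j^+\Big\rangle,$$

where $i$ ranges over those values in $\{0,\dots,N-1\}$ for which $j+i$ is interior. The coordinates $x_j,x_{j+1},x_{j+3},\dots$ are independent under $\Pi$, and each $\psi_{j+i,i}$ is centered and bounded by $C\beta$. The inner sum thus has $L^2$ norm at most $C\beta\sqrt N$ and is independent of $\phi_j(x_j)$. Since $q_j(\phi_j)=1$ and $0\le f_j^+\le1$, the display has absolute value at most $C\beta/\sqrt N$.

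There are at most $K$ values of $j$. Using $K\beta=b$ and $N\beta\le1$, we obtain

$$\Big|\sum_k\Psi_{k,0}\Big|\le C\Big(e^b\delta+\frac{N(b+b^2)}K+\frac b{\sqrt N}\Big).\tag{21}$$

*Choosing the constants.* Take $N=\lceil C'(1+b)^2\rceil$, with the absolute constant $C'$ so large that the last term contributes at most $1/4$ to the right side of (21). Then take $C_*$ so large that $K\ge C_*(1+b)^4$ ensures $N\beta\le1$ and makes the middle term contribute at most $1/4$. Equations (18), (19) and (21) give

$$\tfrac12\le J+Ce^b\sqrt{JW}\le\sqrt J\,\big(1+Ce^b\sqrt W\big).$$

Thus $1/\tau=2/J\le Ce^{2b}(1+W)$. Enlarging $C_*$ proves (6).

For (7), apply (15) to each component path. This gives $\epsilon\le\eta\le\sqrt r/(2K)\le1/2$. Substitute these bounds into (6). □

### C.3 Proofs of the supporting lemmas

*Proof of Lemma 2.* The construction below is linear in $\theta$, so assume $\|\theta\|_\infty\le1$. Let $m_z=\mu_z\wedge\mu'_z$. Its mass is $1-\epsilon_z$, where $\epsilon_z\le\min\{\eta,1/2\}$. Put $e_z=(\mu_z-m_z)(\theta)$, so that $|e_z|\le\epsilon_z$. With $0/0=0$, define

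$$\sigma_z=\theta m_z+\frac{e_z}{1-\epsilon_z}m_z,\qquad\nu_z=\theta m_z+\frac{e_z}{\epsilon_z}(\mu'_z-m_z).$$

Both measures have total mass $\mu_z(\theta)$. Set

$$\sigma_\theta=\int\sigma_z\,w(dz),\qquad(\mathcal T\theta)\,q'=\int\nu_z\,w(dz).$$

We have $|\nu_z|\le\mu'_z$. Also, $\nu_z\ge0$ when $\theta\ge0$, and $\nu_z=\mu'_z$ when $\theta=1$. The weight condition and $e^\beta-1\le2\beta$ then give part 1. Part 2 follows from $|\sigma_z|\le2m_z$ and $\int m_z\,w(dz)\le q\wedge(e^\beta q')$.

For part 3, the inequality $(1-x)_+\le2(1-\sqrt x)_+$ shows that the density of $\mu_z-m_z$ with respect to $\mu_z$ has $L^2(\mu_z)$ norm at most $2\eta$. The same holds with $\mu'_z$ in place of $\mu_z$. Consider

$$\sigma_z-\theta\mu_z=\frac{e_z}{1-\epsilon_z}m_z-\theta(\mu_z-m_z),\qquad\sigma_z-\nu_z=\frac{e_z}{1-\epsilon_z}m_z-\frac{e_z}{\epsilon_z}(\mu'_z-m_z).$$

These measures have mass zero. Their densities have norm at most $2\epsilon_z+2\eta\le4\eta$ in $L^2(\mu_z)$ and $L^2(\mu'_z)$, respectively. Their integrals against $F$ are therefore bounded by $4\eta\sqrt{\operatorname{Var}_{\mu_z}F}$ and $4\eta\sqrt{\operatorname{Var}_{\mu'_z}F}$. Integrate over $w$, using $w\le e^\beta w'$ in the second case. Jensen's inequality and Assumption 2 complete the proof. □

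*Proof of Lemma 3.* Assume $\|\theta_j\|_\infty\le1$ for all $j$. Put $A=\prod_{e\in E}A_e$ and $\alpha=\prod_{e\in E}\alpha_e$. Let $\iota$ swap the coordinates across every edge of $E$. Define

$$\Sigma=\bigotimes_{j\in V}\sigma_{\theta_j}\otimes\bigotimes_{j\notin V}q_j.$$

By Lemma 2(2) and (1), $\Sigma=B\,\alpha\Pi$ for a function $B$ with $|B|\le C$.

On $\{A=1\}$ we have $h_{k+1}^+=f_k^+(\mathbf Y)$. Since $B$ depends only on the coordinates in $V$, we also have $B(\mathbf X')=B(\iota\mathbf Y)$ on this event. Equation (10) and the invariance of $\alpha\Pi$ under $\iota$ give

$$\mathbb E[A\,B(\mathbf X')\,h_{k+1}^+]=(\iota_\#\Sigma)(f_k^+),\qquad\mathbb E[A\,B(\mathbf X')\,g_{k+1}^+(\mathbf X')]=\Sigma(g_{k+1}^+).$$

The remainder $h_{k+1}^+-g_{k+1}^+(\mathbf X')$ is orthogonal to $B(\mathbf X')$. When subtracting the two expectations, we may therefore replace $A$ by $A-1$.

On each edge $e$, Assumption 2 gives $\|q_e-q_{e+1}\|_{\rm TV}\le\epsilon+\beta$. Hence $\mathbb P(A=0)\le4(\epsilon+\beta)$ by (14), and Cauchy–Schwarz yields

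$$|(\iota_\#\Sigma)(f_k^+)-\Sigma(g_{k+1}^+)|\le C\sqrt{(\epsilon+\beta)S_{k+1}^+}.\tag{22}$$

In $\Sigma(g_{k+1}^+)$, replace the factors $\sigma_{\theta_j}$ by $\theta_jq_j$ one at a time. At each step, the at most three other factors indexed by $V$ are dominated by a constant times their stationary marginals. Apply Lemma 2(3) in coordinate $j$, and then Jensen's inequality in the other coordinates. By (13), each replacement costs at most

$$C\eta\sqrt{\mathcal D_j(g_{k+1}^+)/\gamma}\le C\eta\sqrt{D_{k+1}^+/\gamma}.$$

In $(\iota_\#\Sigma)(f_k^+)$, the factor $\sigma_{\theta_j}$ sits at coordinate $j'$. Replace it by $(\mathcal T\theta_j)q_{j'}$ in the same way, at a cost of at most $C\eta\sqrt{D_k^+/\gamma}$. Adding these errors to (22) proves the lemma. □

### C.4 Consequences for CAT-PT

*Proof of Corollary 1.* As recalled in Section 3.2, the selected maps satisfy $a_k\ge a_\star$ on $\mathsf V(\omega)$. This is Proposition 3 and Appendix D.2 of Anonymous (2027), and that step does not use ELE. Hence $\mathcal I\le K_d(1-a_\star)/a_\star$, and part 1 follows from (3) and (5).

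For part 2, let $\mu_z$ and $\mu'_z$ be the conditional laws of $q_k$ and $q_{k+1}$ on $E_z$. The maps preserve the cells, so the weights are $w_z=\pi_{t_k}(E_z)$ and $w'_z=\pi_{t_{k+1}}(E_z)$. Discarding transitions between cells can only decrease a Dirichlet form. Thus Assumption 2 holds.

Suppose $w_z\ge w'_z$, the other case being symmetric. Then

$$(\mu_z\wedge\mu'_z)(E_z)\ge\frac{(q_k\wedge q_{k+1})(E_z)}{w_z}\ge1-\frac{\|q_k-q_{k+1}\|_{\rm TV}}{w_z}.$$

By (14), $\epsilon\le(1-a_\star)/w_{\min}\le1/2$, and hence $\eta^2\le1$. The parenthesis in (6) is at most $3K_d/\gamma$. □

For the same kind of partition, apply the Hilbert-space inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$ to the square-root densities restricted to $E_z$. With (15), it gives $\eta\le\max_k\Delta_k/\sqrt{w_{\min}}$. This justifies the replacement of $r$ by $4r/w_{\min}$ stated after Theorem 2.

## D PROOF OF THEOREM 3: OPTIMALITY

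Exchanges only permute the co-moving states. A statistic that differs between the two ends of the ladder must therefore be changed by local moves. We state this observation as a lemma, deduce the theorem, and then prove the lemma.

### D.1 An upper bound from local motion

**Lemma 4.** *For every function $u$ of one co-moving state with values in $[0,1]$,*

$$\tau\le q_0(1-u)+q_K(u)+2\sum_{j=0}^K\mathcal D_j(u).$$

### D.2 The Gaussian location family

*Proof of Theorem 3.* The maps fix the last coordinate $y$, so it is also the last co-moving coordinate. Let $u(y)$ equal $1$ for $y\le\sqrt r/4$, equal $0$ for $y\ge3\sqrt r/4$, and be linear in between. The Gaussian tail bound gives $q_0(1-u)+q_K(u)\le e^{-r/32}$.

The function $u$ is $2/\sqrt r$-Lipschitz, and a stationary local step changes $y$ by $2\gamma$ in mean square. Hence $\mathcal D_j(u)\le4\gamma/r$. Lemma 4 and $K+1\le2K$ give (8).

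In the setting of (9), $\Delta_k=\sqrt r/K\le1/2$, so $a_k\ge1/2$. It follows that $\mathcal I\le2\sqrt r$ and, by (5), $\Gamma\le8r/(\gamma K)$. Theorem 1 and $r\ge1$ give the upper bound on $1/\tau$.

For the lower bound, note that $e^{-r/32}\le\gamma e^{-r/64}\le64\gamma/r$. Equation (8) thus gives

$$\frac1\tau\ge\frac r{80\gamma K},\qquad\text{and hence}\qquad\Gamma\le\frac{640}\tau.$$

For a standard normal $Z$, equation (14) gives

$$\mathcal I\ge K\,\mathbb P\Big(|Z|\le\frac{\sqrt r}{2K}\Big)\ge\frac{\sqrt r}3.$$

By Theorem 1, $\sqrt r/3\le\mathcal I\le1/(2\tau)+\Gamma\le641/\tau$. The two lower bounds on $1/\tau$ together prove (9). □

*Proof of Lemma 4.* Consider the sum of $u$ over the states of all replicas of color $1$. Its expectation is unchanged over two sweeps. Exchanges do not alter the sum. Recoloring at the endpoints must therefore balance the effect of the local updates:

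$$\langle u(x_0),1-f_0^-\rangle-\langle u(x_K),f_K^+\rangle=\sum_{j,\pm}\langle(I-P_j)u(x_j),\,g_j^\pm\rangle.$$

Since $1-\bar f_0^-=J$, the left side is at least $J-q_0(1-u)-q_K(u)$. Write $M=\sum_j\mathcal D_j(u)$. Cauchy–Schwarz for the Dirichlet forms, (13) and (12) bound the right side by

$$\sqrt{2M}\sqrt{2J}\le J/2+2M.$$

Rearranging and using $\tau=J/2$ proves the claim. □

### D.3 Two further consequences

**Exponential dependence on weight drift.** Take two fixed components with disjoint supports, and give the first the weight $(1+e^{b(t-1/2)})^{-1}$. Use identity maps and a uniform ladder. Refresh the reference independently, and refresh every other level within its current component. Assumption 2 holds with $\gamma=1$ and $\epsilon=\eta=0$. Let $u$ be the indicator of the first support. Then $q_0(1-u)$, $q_K(u)$ and $\mathcal D_0(u)$ are each at most $e^{-b/2}$, and $\mathcal D_j(u)=0$ for $j\ge1$. Lemma 4 gives $\tau\le4e^{-b/2}$ for every $K$.

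**Stein fitting can slow communication.** Let $\pi_t=\mathcal N((tL,0),\mathbf I_2)$ with $L\ge2$, on a uniform ladder with $K=\lceil2L\rceil$. Refresh the first coordinate independently, and give the second the autoregressive kernel with gap $\gamma$. Raw acceptance depends only on the first coordinate. Hence $\Gamma=0$, $\mathcal I\le2L$ and $\tau_{\rm raw}\ge(2+4L)^{-1}$.

Among the velocities $\theta\,(1,1)$, the squared Stein residual is $(L-\theta)^2+\theta^2$. It is minimized at $\theta=L/2$. This map reduces the distance between neighboring co-moving means by a factor $\sqrt2$, so it raises every acceptance rate. However, the second co-moving coordinate now has law $\mathcal N(-tL/2,1)$. The proof of (8), applied to the negative of that coordinate with $r=L^2/4$, gives

$$\tau_{\rm Stein}\le e^{-L^2/128}+\frac{64\gamma K}{L^2}.$$

Thus $\limsup_{L\to\infty}\tau_{\rm Stein}/\tau_{\rm raw}\le512\gamma$, which is arbitrarily small when $\gamma$ is small.
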